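\documentclass[aip,cha,amsmath,amssymb,reprint]{revtex4-1}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\imag}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\begin{document}

\title{Delayed Damping and Hopf Bifurcations:
A Short Proof of the Formula for the First Lyapunov Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Scholl, Gr\"oll and Hagenmeyer determined the sign of the first Lyapunov
coefficient for $\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+h(y(t))=0$,
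$0<a<\tilde a$, at an equilibrium with $h'>0$ and at every delay for which
exactly one pair of characteristic roots is purely imaginary. We give a short
proof of their theorem for smooth $h$. A solution on the center manifold is
inserted into the scalar equation at a single instant, and three Taylor
coefficients are compared. The only results taken from the literature in this
proof are the existence of the center manifold and of the planar normal form,
which are needed to define the coefficient. No general formula, adjoint
eigenvector, projection or solvability condition is used. For the parameter set
of the swing equation studied by these authors, the types of the Hopf
bifurcations then follow from an estimate that is uniform in the delay.
\end{abstract}

\maketitle

\begin{quotation}
When the damping of an oscillator acts with a delay, small oscillations can
branch off from an equilibrium again and again as the delay grows. One number,
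the first Lyapunov coefficient, tells the type of such a bifurcation. It is
usually computed in the infinite dimensional space of solution histories. For a
scalar oscillator it can be read off from the differential equation itself.
\end{quotation}

\section{Introduction}

A pendulum or a synchronous generator whose velocity is fed back with a delay
$\tau>0$ is described by the delayed swing equation
\begin{align}
\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+\sin y(t)=w .
\label{eq:swing}
\end{align}
Such a feedback occurs in power grids with a frequency-dependent
demand\cite{Schafer}. Equation (\ref{eq:swing}) is a special case of
\begin{align}
\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+h(y(t))=0 .
\label{eq:main}
\end{align}
Cooke and Grossman\cite{Cooke} found the delays at which the linearization has
purely imaginary roots. Scholl, Gr\"oll and Hagenmeyer\cite{Scholl} obtained a
formula for the sign of the first Lyapunov coefficient $L$ at these delays,
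provided only one pair of roots is critical (their Theorem III.1). Their proof
starts from a general expression for $L$ in systems of retarded functional
differential equations (RFDEs). That expression is derived by means of dual
semigroups and the Fredholm alternative\cite{Diekmann,Wage,Bosschaert}. Its
evaluation for (\ref{eq:main}) then requires left and right null vectors of the
characteristic matrix, their normalization, and two matrix inverses.

The present paper proves the theorem without this expression and without
rederiving it. The normal form $\dot z=\imag\omega z+gz^2\bar z+\ldots$ has
solutions whose cubic Taylor term contains $g\,t\,\e^{\imag\omega t}$. The
linear part of (\ref{eq:main}), with characteristic function $\chi$, annihilates
$\e^{\imag\omega t}$ and sends $t\,\e^{\imag\omega t}$ to
$\chi'(\imag\omega)\e^{\imag\omega t}$. Hence the differential equation isolates
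$g$, and no projection is needed.

Several established methods are related. Center manifold computations for RFDEs
go back to Kazarinoff, Wan and van den Driessche\cite{Kazarinoff}, and normal
forms were treated by Faria and Magalh\~aes\cite{Faria}. Both works use a
projection given by the adjoint equation. So does the recent treatment of a
first order scalar equation by Chekroun and Liu\cite{Chekroun}. A formula for
first order scalar equations with the same structure as ours is stated by de
Wolff et al.\cite{deWolff} Harmonic balance\cite{Allwright,Mees} and the
Lyapunov--Schmidt method\cite{Stech} construct the bifurcating periodic
solutions instead, and reach $L$ through their direction or stability.

Two ideas are borrowed here. To leave both the manifold and the normal form
coefficient undetermined, and to find them together, is the method of Coullet
and Spiegel\cite{Coullet}. To read an amplitude equation from secular terms is
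the principle of the multiple scales\cite{Das,Nayfeh} and
renormalization\cite{Goto} methods, which are the closest in their algebra.
These are formal procedures, and their agreement with the center manifold normal
form is the subject of a separate argument\cite{Yu}. We expand exact solutions
on the center manifold over a bounded time interval. The expansion is then an
ordinary Taylor expansion, and the secular coefficient is $g$ from the outset.
The contribution is this proof. The formula is that of Scholl et
al.\cite{Scholl}, written so that it also covers $h''=0$ at the equilibrium.

After the preliminaries below, Section \ref{sec:basic} examines the
characteristic function. Section \ref{sec:bif} states the theorem and applies it
to the swing equation. The Appendix contains the proof of the theorem.

\subsection{Notation and Preliminaries}

We write $\mathbb N=\{0,1,2,\ldots\}$, $X=C([-\tau,0],\mathbb R^2)$, and
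$x_t(\theta)=x(t+\theta)$ for $\theta\in[-\tau,0]$. Smoothness in a complex
variable $z$ means smoothness in $(\Real z,\Imag z)$.

The following statement combines the center manifold theorem (Diekmann et
al.\cite{Diekmann}, Chapter IX; see also Sieber\cite{Sieber}, Section III) with
the Poincar\'e normal form in the plane (Kuznetsov\cite{Kuznetsov}, Section
3.5). It is an existence statement and says nothing about the value of $g$.

\begin{lemma}[Center Manifold in Normal Form]
\label{lem:cm}
Let $F\colon X\to\mathbb R^2$ be $C^\infty$ with $F(0)=0$. Assume that the
linearization of $\dot x(t)=F(x_t)$ at $0$ has simple characteristic roots
$\pm\imag\omega$, $\omega>0$, and no others on the imaginary axis. Let $\phi$ be
an eigenfunction for $\imag\omega$. Then, on a neighborhood of $0\in\mathbb C$,
there are a $C^5$ map into $X$,
\begin{align}
H(z)=z\phi+\bar z\bar\phi+\mathcal O(|z|^2),
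\end{align}
and a differential equation with $C^5$ right-hand side,
\begin{align}
\dot z=\imag\omega z+g z^2\bar z+\mathcal O(|z|^4),\qquad g\in\mathbb C,
\label{eq:nf}
\end{align}
such that $x_t=H(z(t))$ defines a solution of the RFDE for every solution $z(t)$
of (\ref{eq:nf}) in that neighborhood.
\end{lemma}

\begin{definition}[First Lyapunov Coefficient\cite{Kuznetsov}]
The first Lyapunov coefficient is $L=\Real g/\omega$. A Hopf bifurcation is
supercritical for $L<0$ and subcritical for $L>0$.
\end{definition}

Replacing $\phi$ by $\alpha\phi$, $\alpha\neq0$, multiplies $g$ by $|\alpha|^2$.
The sign of $L$ is therefore independent of this choice.

\section{Basic Analysis}
\label{sec:basic}

Throughout, $0<a<\tilde a$, $h\in C^\infty(\mathbb R,\mathbb R)$, and
$h(y_e)=0$. The derivatives of $h$ at $y_e$ are $h_e',h_e'',h_e'''$, and we
assume $c:=h_e'>0$.

\subsection{State Space Description}

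In the coordinates $x=[y-y_e,\dot y]^\top$, equation (\ref{eq:main}) is a smooth
RFDE on $X$ with equilibrium $0$. Its characteristic matrix $\Delta(\lambda)$
has the rows $[\lambda,\,-1]$ and
$[c,\,\lambda+a+\tilde a\e^{-\lambda\tau}]$, so that
\begin{align}
\chi(\lambda):=\det\Delta(\lambda)
=\lambda^2+a\lambda+\tilde a\lambda\e^{-\lambda\tau}+c .
\label{eq:chi}
\end{align}
For a root $\imag\omega$ of $\chi$ we fix the eigenfunction
\begin{align}
\phi(\theta)=\e^{\imag\omega\theta}\,[1,\ \imag\omega]^\top .
\label{eq:phi}
\end{align}

\subsection{Roots on the Imaginary Axis}

Put $\sigma=\sqrt{\tilde a^2-a^2}$ and
$\vartheta=\arccos(-a/\tilde a)\in(\pi/2,\pi)$. The critical frequencies and
delays of Cooke and Grossman\cite{Cooke} are
\begin{gather}
\omega_{1,2}=\pm\frac\sigma2+\sqrt{c+\frac{\sigma^2}4},
\label{eq:omega}\\
\tau_{1n}=\frac{\vartheta+2\pi n}{\omega_1},\quad
\tau_{2n}=\frac{2\pi(n+1)-\vartheta}{\omega_2},\quad n\in\mathbb N .
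\label{eq:tau}
\end{gather}
We include the short verification, together with the two values that enter the
theorem.

\begin{lemma}[Critical Roots]
\label{lem:roots}
Let $\tau$ belong to exactly one of the sequences $(\tau_{jn})_{n\in\mathbb N}$,
$j\in\{1,2\}$, and let $\omega=\omega_j$. Then $\pm\imag\omega$ are simple roots
of $\chi$, and there are no others on the imaginary axis. Moreover,
$\beta:=\omega\chi'(\imag\omega)$ and $\chi(2\imag\omega)$ are given by
\begin{align}
\beta&=-\omega\tau(\omega^2-c)+\imag\,(\omega^2\tau a+c+\omega^2),
\label{eq:beta}\\
\chi(2\imag\omega)&=-3\omega^2-\Big(1+\frac{4a}{\tilde a}\Big)(\omega^2-c)
\nonumber\\
&\quad+2\imag\omega\Big(a-\tilde a+\frac{2a^2}{\tilde a}\Big).
\label{eq:chi2}
\end{align}
\end{lemma}

\begin{proof}
We have $\chi(0)=c\ne0$, and roots occur in conjugate pairs. For any $\omega>0$
put $s=\omega-c/\omega$. Then
$\chi(\imag\omega)=\imag\omega(a+\imag s+\tilde a\e^{-\imag\omega\tau})$, which
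vanishes if and only if
\begin{align}
\tilde a\e^{-\imag\omega\tau}=-(a+\imag s).
\label{eq:root}
\end{align}
The moduli agree exactly if $s=\sigma$ or $s=-\sigma$, that is, if
$\omega=\omega_1$ or $\omega=\omega_2$. The arguments then agree exactly if
$\tau\in(\tau_{1n})_n$ or $\tau\in(\tau_{2n})_n$, respectively. This identifies
the imaginary roots. Inserting (\ref{eq:root}) gives
\begin{align*}
\chi'(\imag\omega)&=2\imag\omega+a-(1-\imag\omega\tau)(a+\imag s),\\
\chi(2\imag\omega)&=c-4\omega^2
+2\imag\omega\big(a+(a+\imag s)^2/\tilde a\big).
\end{align*}
With $\omega s=\omega^2-c$ and $s^2=\tilde a^2-a^2$, these are (\ref{eq:beta})
and (\ref{eq:chi2}). The roots are simple since $\Imag\beta>0$.
\end{proof}

In particular, $\beta\neq0$ and $\chi(2\imag\omega)\neq0$.

\section{Bifurcation Analysis}
\label{sec:bif}

\subsection{The First Lyapunov Coefficient}

\begin{theorem}[Delayed Damping with Delay-Free Nonlinearity]
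\label{th:main}
Consider (\ref{eq:main}) with $0<a<\tilde a$,
$h\in C^\infty(\mathbb R,\mathbb R)$, $h(y_e)=0$ and $c=h_e'>0$. Let $\tau$
belong to exactly one of the sequences $(\tau_{jn})_{n\in\mathbb N}$ in
(\ref{eq:tau}), and let $\omega=\omega_j$. With the normalization
(\ref{eq:phi}), the first Lyapunov coefficient at $y_e$ is
\begin{align}
L=\frac12\Real\left[\frac1\beta\left(
\frac{(h_e'')^2}{\chi(2\imag\omega)}+\frac{2(h_e'')^2}{h_e'}-h_e'''
\right)\right],
\label{eq:L}
\end{align}
where $\beta$ and $\chi(2\imag\omega)=\det\Delta(2\imag\omega)$ are given by
(\ref{eq:beta}) and (\ref{eq:chi2}). In particular, if $h_e''\ne0$, then
\begin{align}
\sgn L=\sgn\bigg[&\Real\Big(\frac1{\beta\det\Delta(2\imag\omega)}\Big)
\nonumber\\
&+\Real\Big(\frac1\beta\Big)
\Big(\frac2{h_e'}-\frac{h_e'''}{(h_e'')^2}\Big)\bigg].
\label{eq:sgnL}
\end{align}
\end{theorem}

\begin{proof}
See the Appendix.
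\end{proof}

Equation (\ref{eq:sgnL}) is Theorem III.1 of Scholl et al.\cite{Scholl}, where
$h$ is analytic and $h_e''\neq0$ is implicit in the formula.

\subsection{Application to the Swing Equation}

Scholl et al.\cite{Scholl} study (\ref{eq:swing}) with
\begin{align}
a=\tfrac1{40},\qquad \tilde a=\tfrac1{16},\qquad w=\tfrac18 .
\label{eq:param}
\end{align}
They obtain the next proposition by evaluating (\ref{eq:sgnL}) numerically as a
function of $n$. Rough bounds are sufficient.

\begin{proposition}[Types of the Hopf Bifurcations]
\label{prop:type}
Consider (\ref{eq:swing}), (\ref{eq:param}) at $y_e=\arcsin w$, and let $\tau$
belong to exactly one of the sequences (\ref{eq:tau}). Then $L<0$ if
$\tau\in(\tau_{1n})_{n\in\mathbb N}$, and $L>0$ if
$\tau\in(\tau_{2n})_{n\in\mathbb N}$.
\end{proposition}

\begin{proof}
Here $c=\sqrt{1-w^2}$, $h_e''=-w$ and $h_e'''=-c$. Thus (\ref{eq:L}) reads
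\begin{align}
2|\beta|^2L=\Big(c+\frac{2w^2}c\Big)\Real\beta
+w^2\Real\frac{\bar\beta}{\chi(2\imag\omega)} .
\label{eq:Lswing}
\end{align}
We have $0.99<c<1$ and $0.05<\sigma=\sqrt{21}/80<0.06$. Hence $\omega>0.9$ by
(\ref{eq:omega}), and (\ref{eq:chi}) gives
\[
|\chi(2\imag\omega)|\ge4\omega^2-c-2\omega\tilde a>2 .
\]
Furthermore, $\Real\beta=-\omega^2\tau s$ with $|s|=\sigma$,
$\omega\tau>\pi/2>1.5$, and $\omega+c/\omega=\sqrt{\sigma^2+4c}<2.1$. Therefore
\[
\frac{|\beta|}{|\Real\beta|}\le
1+\frac a\sigma+\frac{\omega+c/\omega}{\sigma\,\omega\tau}<1+0.5+28<30 .
\]
The last term of (\ref{eq:Lswing}) has modulus below
$\frac{30}{128}|\Real\beta|$, whereas the first has modulus above
$0.99\,|\Real\beta|$. Consequently $\sgn L=\sgn\Real\beta=-\sgn s$. Finally,
$s=\sigma$ on the first sequence and $s=-\sigma$ on the second.
\end{proof}

This also recovers their result on the direction of the branches.

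\begin{corollary}[Direction of the Branches]
At every delay covered by Proposition \ref{prop:type}, a branch of periodic
solutions emerges from $y_e$, locally towards larger delays.
\end{corollary}

\begin{proof}
Let $\lambda(\tau)$ continue the root $\imag\omega$. Implicit differentiation of
(\ref{eq:chi}) and (\ref{eq:root}) give $\lambda'=\omega^3(a+\imag s)/\beta$ at
the critical delay. By (\ref{eq:beta}),
\[
\Real\lambda'=\omega^3 s\,(\omega^2+c)/|\beta|^2 ,
\]
so $L\Real\lambda'<0$. We now apply the Hopf theorem (Diekmann et
al.\cite{Diekmann}, Chapter X): if a simple pair of roots, alone on the imaginary
axis, crosses it transversally and $L\ne0$, then periodic solutions branch off
on the side where $L\Real\lambda<0$. The delay is an admissible parameter,
because rescaling time by $\tau$ moves it into the coefficients and changes none
of the signs.
\end{proof}

\section{Conclusions}

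At a delay with a single critical pair of roots, the first Lyapunov coefficient
of (\ref{eq:main}) is determined by three scalar linear equations. Their
coefficients are $\chi(2\imag\omega)$, $\chi(0)$ and $\chi'(\imag\omega)$. These
equations are Taylor coefficients of the differential equation along exact
solutions, so the computation is also the proof. For the swing equation with the
parameters (\ref{eq:param}), a single estimate gives the type of the bifurcation
at all such delays.

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{th:main}]
By Lemma \ref{lem:roots}, Lemma \ref{lem:cm} applies with the eigenfunction
(\ref{eq:phi}). Let $U(z)\in\mathbb R$ be the first component of $H(z)(0)$. Its
Taylor expansion is
\begin{align}
U(z)=z+\bar z+pz^2+qz\bar z+\bar p\bar z^2+rz^2\bar z+\ldots
\label{eq:U}
\end{align}
with unknown numbers $p,q,r$. The dots stand for the other cubic monomials and
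$\mathcal O(|z|^4)$.

\emph{Solutions on the center manifold.}
Let $Z(t,z)$ solve (\ref{eq:nf}) with $Z(0,z)=z$. For small $|z|$, it exists on
$|t|\le2\tau$ and is $\mathcal O(|z|)$ there. The function
$V=\e^{-\imag\omega t}Z$ satisfies $\dot V=gV^2\bar V+\mathcal O(|z|^4)$.
Integration gives first $V=z+\mathcal O(|z|^3)$, and then
\begin{align}
Z(t,z)=\e^{\imag\omega t}\,(z+g\,t\,z^2\bar z)+\mathcal O(|z|^4).
\label{eq:Z}
\end{align}
Put $u(t,z)=U(Z(t,z))$. By Lemma \ref{lem:cm}, $y_e+u(\cdot,z)$ solves
(\ref{eq:main}). By (\ref{eq:U}) and (\ref{eq:Z}), the Taylor coefficients of
$u(t,z)$ at $z^2$, $z\bar z$ and $z^2\bar z$ are, in this order,
\begin{align}
p\,\e^{2\imag\omega t},\qquad q,\qquad (r+g\,t)\,\e^{\imag\omega t}.
\label{eq:coeff}
\end{align}

\emph{The equation at $t=0$.}
Define the linear functional
\[
\ell[v]=\ddot v(0)+a\dot v(0)+\tilde a\dot v(-\tau)+c\,v(0).
\]
Then $\ell[\e^{\lambda t}]=\chi(\lambda)$, and differentiation with respect to
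$\lambda$ gives $\ell[t\,\e^{\lambda t}]=\chi'(\lambda)$. Since $u(0,z)=U(z)$,
equation (\ref{eq:main}) at $t=0$ is
\begin{align}
\ell[u(\cdot,z)]
=-\tfrac12h_e''\,U(z)^2-\tfrac16h_e'''\,U(z)^3+\mathcal O(|z|^4).
\label{eq:at0}
\end{align}

\emph{Comparison of coefficients.}
The function $u$ is $C^5$ in $(t,z)$. Hence $\ell$, which involves at most two
time derivatives, commutes with taking Taylor coefficients in $z,\bar z$ up to
order three. The coefficients of $z^2$, $z\bar z$, $z^2\bar z$ are $1$, $2$,
$2(p+q)$ in $U^2$, and $0$, $0$, $3$ in $U^3$. Thus (\ref{eq:coeff}) and
(\ref{eq:at0}) yield
\begin{subequations}
\begin{align}
\chi(2\imag\omega)\,p&=-\tfrac12h_e'',\\
\chi(0)\,q&=-h_e'',\\
\chi(\imag\omega)\,r+\chi'(\imag\omega)\,g&=-h_e''(p+q)-\tfrac12h_e'''.
\end{align}
\end{subequations}
The unknown $r$ drops out because $\chi(\imag\omega)=0$. With $\chi(0)=h_e'$ we
obtain
\begin{align}
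g=\frac1{2\chi'(\imag\omega)}
\left(\frac{(h_e'')^2}{\chi(2\imag\omega)}+\frac{2(h_e'')^2}{h_e'}-h_e'''\right).
\label{eq:g}
\end{align}
Since $L=\Real g/\omega$ and $\beta=\omega\chi'(\imag\omega)$, this proves
(\ref{eq:L}). If $h_e''\neq0$, division by $(h_e'')^2/2>0$ gives
(\ref{eq:sgnL}).
\end{proof}

\begin{remark}[Independence of Choices]
The map $H$ in Lemma \ref{lem:cm} is not unique. The proof applies to every
choice of $H$, and so it also shows that $g$ does not depend on this choice.
\end{remark}

\end{document}
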